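# Large-Dimensional Sample Eigenvalues Are Asymptotically Equivalent to Noisy Population Moments: Normal Data with a Regular Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal shrinkage of a large covariance matrix requires inference about the population eigenvalues. This paper identifies the statistical experiment behind all such inference. We assume that the data are normal, that the dimension $p$ is comparable to the sample size $n$, and that the population spectrum is *regular*: it is bounded away from zero and infinity, and it produces neither outliers nor degenerate spectral edges. We prove that observing the sample eigenvalues is asymptotically equivalent, in Le Cam's sense, to observing $\mathsf{Tr}(\Sigma),\dots,\mathsf{Tr}(\Sigma^K)$ in Gaussian noise with an explicit covariance matrix, where $K$ is a sufficiently large multiple of $\log n$. The equivalence has three features:

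1. it is global, with no parametric model and no restriction to the neighborhood of a known spectrum;
2. it covers $p<n$, $p=n$, $p>n$, and spectra with several clusters; and
3. the order $\log n$ cannot be lowered in general.

Thus, for regular spectra, $O(\log n)$ sample moments are asymptotically sufficient. Every decision problem about the spectrum with bounded loss, including estimation of the oracle shrinkage function for Stein's loss, reduces to a Gaussian problem.

KEY WORDS: Asymptotic equivalence, large-dimensional asymptotics, nonlinear shrinkage, random matrix theory, spectrum estimation.

JEL CLASSIFICATION NOS: C13, C14.

## 1 Introduction

Ledoit and Wolf (2013) construct a covariance matrix estimator that is asymptotically optimal under Stein's loss among rotation-equivariant estimators. They first find an oracle shrinkage function, which depends on the population eigenvalues, and then replace those eigenvalues with estimates. Their criterion is satisfied by any consistent estimate of the oracle. It therefore leaves open how accurately the oracle can be learned and, more basically, what the sample reveals about the population spectrum.

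The exact likelihood is of little help, because it contains an integral over an orthogonal group of growing dimension. The literature has worked around it in three ways.

1. **Particular estimators.** El Karoui (2008), Ledoit and Wolf (2015), and Deitmar (2025) invert the Marčenko–Pastur equation. Kong and Valiant (2017) estimate population moments. These results show what can be achieved, but not whether information has been discarded.
2. **Gaussian approximation of selected statistics.** Bai and Silverstein (2004) prove a central limit theorem for linear spectral statistics. Rao et al. (2008) use the limiting normal law of a few sample moments as a likelihood in parametric models. This does not show that such statistics are sufficient.
3. **Likelihood theory in special models.** Onatski et al. (2013, 2014) obtain Gaussian limits for the log-likelihood ratio of the sample eigenvalues when finitely many weak spikes are added to the identity. Dobriban (2017) finds the best linear spectral statistic for detecting spikes against a general background. Chhaibi et al. (2023) establish local asymptotic normality and a Cramér–Rao bound in a particular model.

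This paper determines the whole experiment, for normal data and regular spectra. We exhibit two randomizations that do not depend on the unknown spectrum. One turns the sample eigenvalues into Gaussian measurements of $O(\log n)$ population moments. The other turns those measurements back into a complete set of sample eigenvalues. In both directions the error in total variation vanishes uniformly. The result is a counterpart, for covariance spectra, of the theorems of Brown and Low (1996) for regression and Nussbaum (1996) for density estimation.

The main obstacle is that statistically close spectra need not be close as vectors. Two indistinguishable spectra can be at $\ell^1$ distance of order $n/\log n$; see Remark 4.1. Expanding the likelihood along straight lines is then of no use. We show instead that the score of the sample eigenvalues is controlled by the size of a rational function on a contour away from the spectrum, which captures the cancellation between eigenvalues. We then join statistically close spectra by paths along which this cancellation persists.

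Section 2 sets out the framework. Section 3 states the equivalence theorem. Section 4 draws consequences for spectrum estimation and shrinkage. Section 5 concludes. The proofs are in the appendix.

## 2 Large-Dimensional Framework

Fix $\eta\in(0,1)$, which may be arbitrarily small.

**Assumption 2.1** (Dimension). *The dimension $p=p(n)$ satisfies $\eta\le p/n\le1/\eta$.*

**Assumption 2.2** (Data Generating Process). *We observe $Y=X\sqrt\Sigma$, where $X$ is an $n\times p$ matrix of independent standard normal variables.*

Let $t=(t_1,\dots,t_p)$ be the eigenvalues of $\Sigma$ and $H_t$ their empirical distribution. Let $\lambda$ be the vector of eigenvalues of $S=Y'Y/n$. Its law depends only on $t$ and is denoted by $P_t$. For complex $u$ and $v$, define
$$
g_j(u):=\frac{t_j}{u-t_j},\qquad \kappa_t(u,v):=\frac1n\sum_{j=1}^p g_j(u)g_j(v),\qquad \psi_t(u):=\frac1n\sum_{j=1}^p|g_j(u)|^2 .
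$$

**Assumption 2.3** (Regular Spectrum). *The vector $t$ belongs to the set $\Theta_n=\Theta_n(\eta)$ of all $t\in[\eta,1/\eta]^p$ such that*

*(R1) $\displaystyle\frac1n\sum_{i=1}^p\frac{t_i^2}{(t_j-t_i)^2+\eta^2}\ge1$ for every $j$; and*

*(R2) $|\psi_t'(x)|\ge\eta$ at every real $x$ with $|\psi_t(x)-1|\le\eta$.*

The real solutions of $\psi_t=1$ correspond to the edges of the Marčenko–Pastur law (Silverstein and Choi, 1995). Condition (R1) excludes outliers. Condition (R2) excludes clusters that are on the point of merging or splitting. Conditions of this type are customary in random matrix theory; compare Knowles and Yin (2017).

Suppose that $p/n\to c$. For small enough $\eta$ and large $n$, the set $\Theta_n$ then contains:

- every spectrum in a given interval $[a,b]$ with $b/a<1+\sqrt c$;
- spectra in any given $[a,b]\subset(0,\infty)$ whose limiting distribution dominates a positive multiple of Lebesgue measure on $[a,b]$; and
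- spectra with finitely many given values in given positive proportions, for all but finitely many $c$.

**Definition 2.1** (Asymptotic Equivalence; Le Cam, 1986). *Two sequences of experiments $(P_t)_{t\in\Theta_n}$ and $(G_t)_{t\in\Theta_n}$ are asymptotically equivalent if there are Markov kernels $M_n$ and $M_n'$, not depending on $t$, such that*
$$
\sup_{t\in\Theta_n}\big[\mathrm{TV}(M_nP_t,G_t)+\mathrm{TV}(M'_nG_t,P_t)\big]\to0 .
$$

All $o(1)$ terms below are uniform over the spectra concerned.

## 3 Equivalence with a Gaussian Experiment

### 3.1 The Gaussian Experiment

Let $K:=\lceil L\log n\rceil$ for a constant $L$.

**Definition 3.1** (Noisy Moments). *Let $G_t:=N(\mu_t,V_t)$ on $\mathbb R^K$, where $\mu_{t,k}:=\mathsf{Tr}(\Sigma^k)$ and the entries of $V_t$ are read off the expansion at infinity*
$$
-2\log\{1-\kappa_t(u,v)\}=\sum_{k,l\ge1}\frac{(V_t)_{kl}}{kl}\,u^{-k}v^{-l}. \tag{3.1}
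$$

With $m_k:=\mathsf{Tr}(\Sigma^k)/n$, the first entries are $2m_2$, $4m_3$, and $8m_4+4m_2^2$. In general, $(V_t)_{kl}$ is a polynomial in $m_2,\dots,m_{k+l}$.

For a real polynomial $B(v)=\sum_{k=0}^Kb_kv^k$ and $y\in\mathbb R^K$, write
$$
y(B):=\sum_{k=1}^Kb_ky_k,\qquad \|B\|_t^2:=\sum_{k,l=1}^Kb_kb_l(V_t)_{kl}.
$$
At $\Sigma=\mathbb I$, for example, the polynomials $(v-1)^k$ are orthogonal, with squared norms $2k(p/n)^k$.

### 3.2 Main Result

**Theorem 3.1.** *There is a constant $L_0=L_0(\eta)$ such that, under Assumptions 2.1–2.3 and for every fixed $L\ge L_0$, the following experiments are asymptotically equivalent:*

*(i) observing all sample eigenvalues;*

*(ii) observing $\mathsf{Tr}(S),\dots,\mathsf{Tr}(S^K)$; and*

*(iii) observing one draw from $N(\mu_t,V_t)$.*

The assumptions of this theorem are maintained from now on.

### 3.3 The Two Approximations behind the Theorem

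Let $W:=YY'$ and $(n)_k:=n(n-1)\cdots(n-k+1)$. Define
$$
U_k:=\frac1{(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1},\qquad T_k:=\mathbb E[U_k\mid\lambda].
$$
The statistic $U_k$ is the unbiased estimator of $\mathsf{Tr}(\Sigma^k)$ considered by Li et al. (2014) and Kong and Valiant (2017). Conditioning on $\lambda$ averages $W$ over orthogonal conjugations. Hence $T_k$ is a known polynomial in $\mathsf{Tr}(S),\dots,\mathsf{Tr}(S^k)$. Put $T:=(T_1,\dots,T_K)$, and define $U$ likewise.

**Proposition 3.1.** *For large $n$ and all $t\in\Theta_n$, the Wasserstein-1 distance between $V_t^{-1/2}(T-\mu_t)$ and $N(0,\mathbb I_K)$ is at most $n^{-1/6}$.*

The second approximation says that the exact score is almost linear in $T$, even in directions that move the spectrum very fast. Let $q$ be the largest even integer not exceeding $n^{1/250}$, and let $\|\cdot\|_{L^q}$ be taken under $P_t$.

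**Proposition 3.2.** *Let $t\in\Theta_n$ have entries at least $n^{-10}$ apart. Let $\varsigma$ and $\dot\mu$ be the derivatives, in a direction $\dot t$, of the log-likelihood of $\lambda$ and of $\mu_t$. Suppose that*
$$
\sum_j|\dot t_j|\le n^2\qquad\text{and}\qquad |V_t^{-1/2}\dot\mu|\le n^{o(1)} .
$$
*Then there is a real polynomial $A$ of degree at most $K$, with $\|A\|_t\le n^{o(1)}$, such that for large $n$*
$$
\|\varsigma-(T-\mu_t)(A)\|_{L^q}\le n^{-1/6},\qquad \|\varsigma\|_{L^q}=o(q).
$$

The growing exponent $q$ is needed because the data locate $t$ only to within a growing number of standard deviations. The proof must therefore compare laws that are almost mutually singular.

## 4 Consequences for Spectrum Estimation and Shrinkage

### 4.1 Transfer of Risks

**Corollary 4.1.** *Take any subsets $\Theta_n'\subset\Theta_n$ and any losses with values in $[0,1]$ that depend on $\Sigma$ only through $t$. The minimax risk of randomized procedures based on $Y$, over all $\Sigma$ with spectrum in $\Theta_n'$, differs by $o(1)$ from the minimax risk in $(G_t)_{t\in\Theta_n'}$.*

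The loss may depend on $n$. It can be the indicator that an error exceeds a prescribed threshold, so the corollary preserves both rates and constants.

The oracle shrinkage function for Stein's loss is given by Ledoit and Wolf (2013, equations (3.7) and (6.2)). Evaluated at concentration $p/n$ and spectral distribution $H_t$, it is a function $\varphi_t^*$ of $t$ alone. Corollary 4.1 thus applies to its estimation. For $p>n$, this includes the value assigned to the null space of $S$, which involves $\mathsf{Tr}(\Sigma^{-1})$.

### 4.2 Which Spectra Can Be Distinguished?

Let $d(t,t'):=|V_t^{-1/2}(\mu_{t'}-\mu_t)|$, and let $\Phi$ be the standard normal distribution function.

**Corollary 4.2.** *Uniformly over $t,t'\in\Theta_n$,*
$$
\mathrm{TV}(P_t,P_{t'})=2\Phi\big(d(t,t')/2\big)-1+o(1).
$$

As a check, test the identity against a single spike $1+h$, with $0<h<\sqrt c$ and $p/n\to c$. Then
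$$
d^2\to\sum_{k\ge1}\frac{h^{2k}}{2kc^k}=-\tfrac12\log(1-h^2/c),
$$
in agreement with Onatski et al. (2013).

### 4.3 Confidence Sets

**Corollary 4.3.** *Fix $\alpha\in(0,1)$ and let*
$$
\mathcal C_n:=\big\{s\in\Theta_n:\ |V_s^{-1/2}(T-\mu_s)|^2\le\chi^2_{K,1-\alpha}\big\}.
$$
*Then $P_t(t\in\mathcal C_n)\to1-\alpha$ uniformly over $\Theta_n$. With probability tending to one, every $s\in\mathcal C_n$ satisfies $d(t,s)\le3\sqrt K$.*

In particular, $\{\varphi_s^*:s\in\mathcal C_n\}$ covers the entire oracle shrinkage function with asymptotic probability at least $1-\alpha$.

### 4.4 The Number of Moments

**Proposition 4.1.** *Suppose that $\Theta_n\supset[a,b]^p$ for fixed $a<b$. If $K$ in Definition 3.1 is replaced with $K'=o(\log n)$, the resulting Gaussian experiment is not asymptotically equivalent to $(P_t)$.*

**Remark 4.1.** The proof constructs two spectra whose first $2K'$ moments coincide. With $K$ in place of $K'$, the same construction gives spectra at $\ell^1$ distance of order $n/\log n$ for which $G_t=G_{t'}$. By Theorem 3.1, they are asymptotically indistinguishable. ■

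## 5 Concluding Remarks

For normal data and regular spectra, the Gaussian likelihood of $O(\log n)$ noisy moments can replace the likelihood of the sample eigenvalues with no asymptotic loss of information. This gives a nonparametric justification for the approach of Rao et al. (2008). It also supplies a benchmark for the spectrum estimation step of nonlinear shrinkage.

The theorem does not cover outliers, merging clusters, non-normal data, or losses that involve the population eigenvectors. The constant $L_0$ has not been computed, and we make no claim about accuracy in small samples.

# Appendix

We may take $\Sigma$ diagonal, so that $W=\sum_jt_jx_jx_j'$, where $x_j$ is the $j$th column of $X$. The letter $C$ denotes constants that do not depend on $n$ or on the spectrum. Those used to choose $L_0$ depend only on $\eta$. The sample size is large throughout.

Spectra $t$ and $t'$ are called *close* if the Wasserstein distance between $H_t$ and $H_{t'}$ is $o(1)$. A holomorphic function is called *real* if $f(\bar v)=\overline{f(v)}$. The subscript $t$ is dropped when convenient.

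## A Analytic Preliminaries

Let $D_\delta:=\{v\in\mathbb C:\psi(v)>1+\delta\}$, and let $\Gamma_\delta$ be its positively oriented boundary. Note that $D_\delta$ shrinks as $\delta$ increases. Put $\delta_0:=\eta^4/8$. Fix $r\in(0,\eta/2)$ with $6r/\eta+9r^2\le\eta^2/2$, and define
$$
a_j(v):=\frac{t_j^2}{\max(|v-t_j|,r)^2},\qquad \widehat\psi(v):=\frac1n\sum_ja_j(v)\le\psi(v).
$$

**Lemma A.1.** *Let $|\delta|\le\delta_0$.*

*(i) Within distance $3r$ of the spectrum, $\widehat\psi\ge1+2\delta_0$. Hence $D_\delta=\{\widehat\psi>1+\delta\}$.*

*(ii) On $\Gamma_\delta$, $|\nabla\psi|\ge1/C$. The components of $D_\delta$ are Jordan domains symmetric about the real axis, and the complement of $D_\delta$ is connected. Each component contains at least $n/C$ of the $t_j$.*

*(iii) Each component of $D_0$ has a real conformal map onto the unit disc that extends conformally to its $1/C$-neighborhood, with derivative between $1/C$ and $C$ in modulus.*

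**Proof.** (i) If $|v-t_j|\le3r$, then $\max(|v-t_i|,r)^2\le(t_j-t_i)^2+\eta^2/2$ for all $i$. Now apply (R1). Farther from the spectrum, $\widehat\psi=\psi$.

(ii) By (i), all derivatives of $\psi$ are bounded near $\Gamma_\delta$. Writing $v=x+iy$, we have $|\partial_y\psi|\ge|y|/C$ there. For small $|y|$, condition (R2) bounds $|\partial_x\psi|$ from below. Thus the level curves are uniformly smooth and separated, and the components for different $\delta$ correspond to one another. Since $\psi$ decreases in $|y|$, every vertical section of $D_\delta$ is a symmetric interval. This gives the topological claims.

Let $(x_-,x_+)$ be the real section of a component. By (R2), $\psi'(x_+)-\psi'(x_-)\le-2\eta$. Eigenvalues outside this interval contribute a convex function to $\psi$ on it. Each eigenvalue inside contributes $O(1/n)$ to the difference. So at least $n/C$ eigenvalues are inside.

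(iii) The implicit function theorem, applied to $\kappa(u,\bar v)=1$, gives an anticonformal reflection across $\Gamma_0$ on a neighborhood of uniform width. Take the real Riemann map that sends one of the $t_j$ to zero, and extend it by this reflection. Koebe's distortion theorem bounds its derivative on a smaller neighborhood. ■

We use two forms of the Bernstein–Walsh theorems (Ransford, 1995, Sections 5.5 and 6.3).

**(P1)** Let $0<\delta\le\delta_0$, and let $f$ be real, holomorphic, and bounded by one on $D_{-\delta}$. Then some real polynomial $B$ of degree at most $K$ satisfies $|f-B|+|f'-B'|\le C_\delta e^{-K/C_\delta}$ on $D_{-\delta/2}$.

**(P2)** For every $\varepsilon>0$ there is $\delta>0$ such that $\sup_{D_{-2\delta}}|B|\le e^{\varepsilon K}\sup_{D_\delta}|B|$ whenever $\deg B\le K$.

Both are uniform in $t$. For (P1), cover $D_{-\delta/2}$ with squares from a fixed fine grid. Only finitely many compact sets arise, each with connected complement. For (P2), the components have diameters bounded below, so the exterior Green function is at most $C\,\mathrm{dist}(\cdot,D_\delta)^{1/2}$.

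Let $\Lambda:=-\log(1-\kappa)=\sum_{m\ge1}\kappa^m/m$. The series converges when $\psi(u)\psi(v)<1$. For $A$ holomorphic near the closure of $D_{-2\delta}$, define
$$
\mathcal GA(u):=\frac1{2\pi i}\oint_{\Gamma_{-2\delta}}A'(v)\Lambda(u,v)\,dv .
$$
This function is holomorphic on and outside $\Gamma_\delta$, where
$$
|\mathcal GA|\le C_\delta\sup_{\Gamma_{-2\delta}}|A'|. \tag{A.1}
$$
By (3.1), the form associated with $\|\cdot\|_t$ is
$$
\langle A,B\rangle_t=\frac2{2\pi i}\oint B'(u)\,\mathcal GA(u)\,du . \tag{A.2}
$$
This formula extends the form to real functions holomorphic near $\overline{D_0}$. It remains positive semidefinite, because expanding $\kappa^m$ writes $\langle A,A\rangle_t$ as a sum of squares.

**Lemma A.2.** *Let $0<\delta\le\delta_0$. Let $\phi$ be real and holomorphic on and outside $\Gamma_\delta$, with $\phi(\infty)=0$ and $|\phi|\le1$ there. Then $\phi=\mathcal GA$ for a real $A$ that is holomorphic and bounded by $C_\delta$ on $D_{-\delta/C}$.*

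**Proof.** We use the classical representation of $\phi$ as a Cauchy integral with real density (Muskhelishvili, 1953).

On each component, let $\sigma$ be the inverse of the map in Lemma A.1(iii). Expand $\phi(\sigma(w))=\sum_{k\in\mathbb Z}c_kw^k$ on an annulus of width at least $\delta/C$ around the unit circle. Define
$$
A(\sigma(w)):=\sum_{k\ge1}c_{-k}w^k-\sum_{k\ge0}c_kw^k .
$$
Cauchy's estimates give the required bound. Moreover, $\chi:=A+\phi$ satisfies $\chi(\bar v)=\chi(v)$ on $\Gamma_0$.

Put $Z(v):=v+n^{-1}\sum_jt_j^2/(v-t_j)$. Then
$$
\frac{Z(v)-Z(u)}{v-u}=1-\kappa(u,v).
$$
In particular, $Z(\bar v)=Z(v)$ on $\Gamma_0$. For large $|u|$, integration by parts gives
$$
\mathcal GA(u)=\frac1{2\pi i}\oint_{\Gamma_0}A(v)\Big[\frac{Z'(v)}{Z(v)-Z(u)}-\frac1{v-u}\Big]dv .
$$
The bracket equals $-\partial_v\Lambda$. It is holomorphic outside $D_0$ and is $O(v^{-2})$, so $A$ may be replaced with $\chi$. The first term then integrates to zero, since the upper and lower halves of each curve cancel. The second gives $\phi(u)$ by Cauchy's formula. Analytic continuation in $u$ completes the proof. ■

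**Lemma A.3.** *Let $B$ be a real polynomial of degree at most $K$.*

*(i) For $0<\delta\le\delta_0$, $\ C_\delta^{-1}\sup_{D_\delta}|B'|\le\|B\|_t\le C_\delta\sup_{D_{-\delta}}|B'|$. In particular, $V_t\succeq e^{-CK}\mathbb I$.*

*(ii) For every $\varepsilon>0$ there is $\delta>0$ such that $\sup_{D_{-2\delta}}|B'|\le n^\varepsilon\|B\|_t$.*

*(iii) If $t,t'\in\Theta_n$ are close, then $\|B\|_{t'}\le n^{o(1)}\|B\|_t$.*

**Proof.** The upper bound in (i) follows from (A.1)–(A.2). For the lower bound, take $v\in D_\delta$ and write $1/(u-v)=\phi_1(u)+i\phi_2(u)$ with real functions $\phi_1,\phi_2$. Lemma A.2, used at level $\delta/2$, gives $A_1,A_2$ of norm at most $C_\delta$ such that
$$
2B'(v)=\langle A_1,B\rangle_t+i\langle A_2,B\rangle_t .
$$
Apply the Cauchy–Schwarz inequality. The bound on $V_t$ follows because $D_\delta$ contains a disc of radius $r$ centered in $[\eta,1/\eta]$.

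Part (ii) follows from (i), (P2), and $K=O(\log n)$.

For (iii), $\widehat\psi_t-\widehat\psi_{t'}\to0$ uniformly, so $D_{-\delta}(t')\subset D_{-2\delta}(t)$. Now combine (i) and (ii). ■

## B Proof of Proposition 3.1

The counting below is in the tradition of Feldheim and Sodin (2010). Banerjee and Ma (2018) use cycle statistics to study likelihood ratios in spiked models.

A *walk of degree $m$* is a closed sequence $\gamma=(i_1,j_1,\dots,i_m,j_m)$ that alternates between row and column indices. Its edges correspond to entries of $X$. If $\gamma$ traverses the edge $e$ exactly $k_e$ times, put
$$
X_\gamma:=\prod_e\mathrm{He}_{k_e}(X_e),
$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. The walk is *simple* if it repeats no vertex.

A *unit cycle sum* of degree $m$ is a variable $F=n^{-m}\sum_\gamma w(\gamma)X_\gamma$ whose complex weights satisfy
$$
|w(\gamma)|\le\prod_{l=1}^mw_l(j_l),\qquad \frac1n\sum_jw_l(j)^2\le1,\qquad 0\le w_l\le C .
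$$

**Lemma B.1.** *Let $F$ and $F'$ be unit cycle sums of degrees $m,m'\le\log^5n$.*

*(i) $\|F\|_{L^q}\le C\sqrt{mq}$.*

*(ii) If the weights of $F$ vanish on simple walks, then $\|F\|_{L^q}\le n^{-1/4}$.*

*(iii) The standard deviation of $\sum_e\partial_eF\,\partial_eF'$ is at most $n^{-1/5}$.*

**Proof.** Expand $\mathbb E|F|^q$ over $q$-tuples of walks. A tuple makes $N=2mq\le n^{1/200}$ visits to vertices. Its expectation vanishes unless every edge used by one walk is also used by another. Every visited vertex is then visited by at least two walks.

Call a vertex, and each visit to it, *light* if it has exactly two visits, and *heavy* otherwise. Let $\Delta$ be $N$ minus twice the number of distinct vertices. There are at most $3\Delta$ heavy visits. The *shape* of the tuple is the partition of its visits into vertices.

*Weights.* A row vertex has at most $n$ labels. A column vertex with $k$ visits contributes at most $C^{k-2}n$, by Cauchy–Schwarz. Including the factor $n^{-N/2}$, each shape has total weight at most $(C/\sqrt n)^\Delta$.

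*Expectations.* Edges with a heavy endpoint are traversed at most $6\Delta$ times in all. By Wick's formula, they contribute at most $N^{3\Delta}$. Any other edge contributes at most one, except that an edge shared by two walks of degree one contributes two. The expectation is therefore at most $2^{q/2}N^{3\Delta}$.

*Shapes.* The heavy visits and their partition can be chosen in at most $(N+1)^{6\Delta}$ ways. Each light visit has a partner in another walk. Consecutive light visits have consecutive partners, since the edge between them must be shared. As the partner map is injective, its values on a run of light visits are determined by its first two values. Walks containing heavy visits have at most $3\Delta$ such runs, which gives at most $N^{6\Delta}$ choices.

A walk with no heavy visit is matched in this way with the whole of one other walk. This also holds in degree one, since any further edge of the partner at a shared vertex would be unshared. These pairs can be formed in at most $(4mq)^{q/2}$ ways.

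Altogether, the tuples with a given $\Delta$ contribute at most
$$
(8mq)^{q/2}\big(C(N+1)^{15}n^{-1/2}\big)^\Delta\le(8mq)^{q/2}\,n^{-0.42\Delta}. \tag{B.1}
$$
Summing over $\Delta$ proves (i).

In (ii), each walk visits some vertex twice, and that vertex is heavy. Hence $3\Delta\ge2q$, and (B.1) gives $\|F\|_{L^q}\le C\sqrt{mq}\,n^{-0.28}\le n^{-1/4}$.

In (iii), expand the variance into terms
$$
\mathrm{Cov}(\partial_eX_{\gamma_1}\partial_eX_{\gamma_2},\ \partial_fX_{\gamma_3}\partial_fX_{\gamma_4}).
$$
Again every edge must be shared. The choice of $e,f$ and the derivatives cost only a power of $\log n$. If $\Delta=0$, then $\gamma_1$ is matched with $\gamma_2$ and $\gamma_3$ with $\gamma_4$. The two pairs are disjoint, so the covariance is zero. The terms with $\Delta\ge1$ sum to at most $n^{-1/2+o(1)}$. ■

Take $\varepsilon=10^{-4}$ and a corresponding $\delta$ from Lemma A.3(ii). Any smaller fixed $\delta$ will also do. Define
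$$
F_{\rm row}(B):=\frac1{2\pi i}\oint_{\Gamma_{-2\delta}}B'(v)\sum_{m=1}^K\frac1{m\,n^m}\sum_\gamma\prod_{l=1}^mg_{j_l}(v)\,X_\gamma\;dv, \tag{B.2}
$$
where $\gamma$ runs over the walks of degree $m$ with distinct rows. Define $F_{\rm col}$ and $F_{\rm sim}$ in the same way, using walks with distinct columns and simple walks. On the contour $\psi=1-2\delta$. Hence the $m$th inner sum, divided by $n^m$, is $(1-2\delta)^{m/2}$ times a unit cycle sum.

**Lemma B.2.** *Suppose that $\deg B\le K$ and $\|B\|_t\le n^{o(1)}$. Then any two of*
$$
(U-\mu_t)(B),\quad (T-\mu_t)(B),\quad F_{\rm sim}(B),\quad F_{\rm col}(B),\quad \mathbb E[F_{\rm col}(B)\mid W]
$$
*differ by at most $n^{-1/5}$ in $L^q$.*

**Proof.** Let $\xi_i$ be the $i$th row of $X$, written as a column. Each product in $U_k$ equals $\mathsf{Tr}\prod_l(\Sigma\,\xi_{i_l}\xi_{i_l}')$. Substitute $\xi_i\xi_i'=\mathbb I+(\xi_i\xi_i'-\mathbb I)$, and choose the centered term in $m$ of the $k$ cyclic positions.

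The choice $m=0$ gives $\mu_{t,k}$. For $m\ge1$, the sum over choices equals $k/m$ times the sum over gaps $k_1+\dots+k_m=k$ with all $k_l\ge1$. Also, $\sum\prod_lt_{j_l}^{k_l}$ is the coefficient of $v^{-k}$ in $\prod_lg_{j_l}(v)$. Therefore $(U-\mu_t)(B)$ is exactly (B.2) with $n^m$ replaced by $(n)_m$.

Since $n^m/(n)_m=1+O(K^2/n)$ and $|B'|\le n^{2\varepsilon}$ on the contour, Lemma B.1(i)–(ii) shows that $(U-\mu_t)(B)$, $F_{\rm sim}(B)$, and $F_{\rm col}(B)$ differ by $O(n^{2\varepsilon-1/4})$.

Because $U$ is a function of $W$, the same bound holds for $\mathbb E[F_{\rm col}(B)\mid W]$. Put $Z_j:=x_jx_j'-\mathbb I$. The variable $F_{\rm col}(B)$ is a combination of traces $\mathsf{Tr}(Z_{j_1}\cdots Z_{j_m})$, which are invariant under $X\mapsto OX$ for orthogonal $O$. So its conditional expectation given $W$ is a function of $\lambda$. Conditioning on $\lambda$ now gives the bound for $T$. ■

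We use the following consequence of Nourdin et al. (2010, Theorem 3.5). Let $F_1,\dots,F_K$ be centered polynomials in independent standard normal variables. Let $F_k^{(d)}$ be the Hermite component of $F_k$ of order $d$, and put
$$
\tau_{kl}:=\sum_dd^{-1}\langle\nabla F_k^{(d)},\nabla F_l\rangle .
$$
Then $\mathbb E\tau_{kl}=\mathbb EF_kF_l$, and the Wasserstein-1 distance from $(F_k)$ to $N(0,\mathbb I_K)$ is at most $\{K\sum_{k,l}\mathbb E(\tau_{kl}-\mathbb 1_{k=l})^2\}^{1/2}$.

Apply this to $F_k:=F_{\rm sim}(B_k)$, where $B_1,\dots,B_K$ are orthonormal for $\langle\cdot,\cdot\rangle_t$. A simple cycle of degree $m\ge2$ is represented by $2m$ walks, and $\mathbb EX_\gamma^2=2$ in degree one. So the $m$th terms of the integrand at $u$ and $v$ have expected product
$$
\frac2m\,\frac{(n)_m}{n^{2m}}\sum_{j_1,\dots,j_m\text{ distinct}}\prod_lg_{j_l}(u)g_{j_l}(v)=\frac2m\,\kappa(u,v)^m+O(m/n).
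$$
Terms with $m>K$ contribute nothing to (A.2) for polynomials of degree at most $K$. Hence $\mathbb E\tau_{kl}=\mathbb 1_{k=l}+O(K^2n^{2\varepsilon-1})$.

By Lemma B.1(iii), the standard deviation of $\tau_{kl}$ is $O(n^{2\varepsilon-1/5})$. Together with Lemma B.2, this proves Proposition 3.1. ■

## C Proof of Proposition 3.2

Here the $t_j$ are distinct. On the finite-dimensional space of functions $h(u)=\sum_jc_j/(u-t_j)$, define the linear map
$$
\mathcal S(h):=\sum_j\frac{c_j}{t_j}\,\mathbb E[\mathsf{Tr}\,Z_j\mid W].
$$
The score of $\lambda$ is the conditional expectation of the score of $Y$. By rotation invariance,
$$
\varsigma=\mathcal S(\phi),\qquad \phi(u):=\frac12\sum_j\frac{\dot t_j}{u-t_j}. \tag{C.1}
$$

**Lemma C.1.** *For distinct $j_1,\dots,j_m$,*
$$
\mathbb E[\mathsf{Tr}(Z_{j_1}\cdots Z_{j_m})\mid W]=\mathcal S(g_{j_1}\cdots g_{j_m}).
$$

**Proof.** Let $\Omega$ be a positive-definite $n\times n$ matrix with eigenvalues $\omega_k$, and put $u_k:=-1/(2\omega_k)$. Tilt the law of $X$ by $e^{-\mathsf{Tr}(\Omega W)}$. The columns stay independent, and $Z_j$ acquires the mean $(\mathbb I+2t_j\Omega)^{-1}-\mathbb I$. These matrices commute and have eigenvalues $g_j(u_k)$.

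Both sides therefore have tilted mean $\sum_k\prod_lg_{j_l}(u_k)$. Uniqueness of Laplace transforms gives the claim. ■

The next lemma is the central estimate.

**Lemma C.2.** *Fix $0<\delta\le\delta_0$. For every $h(u)=\sum_jc_j/(u-t_j)$,*
$$
\|\mathcal S(h)\|_{L^q}\le C_\delta\sqrt q\,\Big(\sup_{\Gamma_\delta}|h|+e^{-\log^3n}\sum_j|c_j|\Big).
$$

**Proof.** Sort the eigenvalues, and divide the indices into $b:=\lfloor\sqrt p\rfloor$ blocks $I_\beta$ according to their residues modulo $b$.

Let $v\in\overline{D_\delta}$. The numbers $a_j(v)$ are bounded above and below, and they have bounded variation in $j$. Thus
$$
\sum_{j\in I_\beta}a_j(v)=n\widehat\psi(v)/b+O(1).
$$
Let $\pi_j(v)$ be $a_j(v)$ divided by the sum over its block. Define
$$
k_v^\beta(u):=\sum_{j\in I_\beta}\frac{\pi_j(v)}{u-t_j},\qquad
\ell_v^\beta(u):=1-(u-v)k_v^\beta(u)=\sum_{j\in I_\beta}\pi_j(v)\frac{v-t_j}{t_j}\,g_j(u).
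$$

Put $M:=\lceil\log^4n\rceil$, and let $\mathrm{Av}$ denote the average over sequences of distinct blocks $\beta_1,\dots,\beta_M$. By telescoping,
$$
R_v(u):=\sum_{m=1}^M\mathrm{Av}\big[\ell_v^{\beta_1}\cdots\ell_v^{\beta_{m-1}}k_v^{\beta_m}\big]
=\frac{1-\mathrm{Av}\big[\ell_v^{\beta_1}\cdots\ell_v^{\beta_M}\big]}{u-v}. \tag{C.2}
$$

By Lemma C.1, the image under $\mathcal S$ of the $m$th summand is the conditional expectation of a cycle sum. Each factor $\ell$ supplies a weight bounded by
$$
w(j)=(1+o(1))\frac{a_j(v)\,|v-t_j|}{t_j\,\widehat\psi(v)}.
$$
Since $a_j(v)|v-t_j|^2\le t_j^2$, we have
$$
\frac1n\sum_jw(j)^2\le\frac{1+o(1)}{\widehat\psi(v)}\le\varrho^2
$$
for a constant $\varrho=\varrho(\delta)<1$. The factor $k$ supplies a bounded weight. Lemma B.1(i) yields
$$
\|\mathcal S(R_v)\|_{L^q}\le C\sum_m\varrho^{m}\sqrt{mq}\le C_\delta\sqrt q. \tag{C.3}
$$

The map $v\mapsto R_v$ is Lipschitz. Differentiating the right-hand side of (C.2) gives, almost everywhere,
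$$
\partial_{\bar v}R_v=M\,\mathrm{Av}\big[\ell_v^{\beta_1}\cdots\ell_v^{\beta_{M-1}}\,\partial_{\bar v}k_v^{\beta_M}\big].
$$
Also,
$$
\frac1{u-t_j}-R_{t_j}(u)=\frac{g_j(u)}{t_j}\,\mathrm{Av}\big[\ell_{t_j}^{\beta_1}\cdots\ell_{t_j}^{\beta_M}\big].
$$
The coefficient of $g_j$ in $\ell^\beta_{t_j}$ is zero, so the indices in the last expression are still distinct. The extra factor $g_j/t_j$ supplies a weight of at most $Cn$. As in (C.3), the images under $\mathcal S$ of both displayed functions have $L^q$ norm at most
$$
CnM^2\varrho^M\sqrt q\le e^{-\log^3n}\sqrt q .
$$

Finally, the Cauchy–Pompeiu formula gives
$$
R_{t_j}=\frac1{2\pi i}\oint_{\Gamma_\delta}\frac{R_v}{v-t_j}\,dv-\frac1\pi\iint_{D_\delta}\frac{\partial_{\bar v}R_v}{v-t_j}\,d^2v .
$$
Multiply by $c_j$, sum over $j$, and apply $\mathcal S$. The contour terms combine into $(2\pi i)^{-1}\oint h(v)\,\mathcal S(R_v)\,dv$, which is bounded by means of (C.3). The remaining terms were bounded above, and $|v-t_j|^{-1}$ is integrable. ■

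We now prove the proposition. The function $\phi$ in (C.1) is $O(n^2)$ on and outside $\Gamma_{\delta_0}$. Apply Lemma A.2, then (P1), then (A.1). If $L_0$ is large enough, we obtain a constant $\delta_1=\delta_1(\eta)>0$ and a real polynomial $A$ of degree at most $K$ such that
$$
|\mathcal GA-\phi|\le n^{-1}\quad\text{on and outside }\Gamma_{\delta_1}. \tag{C.4}
$$
By (A.2) and Lemma A.3(i),
$$
\|A\|_t^2=\sum_j\dot t_jA'(t_j)+O(n^{-1}\|A\|_t)=\dot\mu(A)+O(n^{-1}\|A\|_t).
$$
Hence $\|A\|_t\le n^{o(1)}$.

Take $\delta\le\delta_1$ in (B.2). By Lemma C.1, $\mathbb E[F_{\rm col}(A)\mid W]=\mathcal S(h_A)$, where
$$
h_A(u):=\frac1{2\pi i}\oint_{\Gamma_{-2\delta}}A'(v)\sum_{m=1}^K\frac1{m\,n^m}\sum_{j_1,\dots,j_m\text{ distinct}}\prod_lg_{j_l}(v)g_{j_l}(u)\;dv .
$$
Without the restriction to distinct indices, this would be $\mathcal GA$. For $u\in\Gamma_\delta$ and $v\in\Gamma_{-2\delta}$,
$$
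\frac1n\sum_j|g_j(u)g_j(v)|\le\sqrt{(1+\delta)(1-2\delta)}<1 .
$$
Summing over the positions of a repeated pair of indices therefore gives $|h_A-\mathcal GA|\le Cn^{2\varepsilon-1}$ on $\Gamma_\delta$.

The eigenvalues are $n^{-10}$ apart, so the residues of $h_A$ have total modulus at most $(Cn^{10})^{K+1}\le e^{C\log^2n}$. Lemma C.2 and (C.4) now give
$$
\|\varsigma-\mathcal S(h_A)\|_{L^q}\le C\sqrt q\,n^{2\varepsilon-1}.
$$
Lemma B.2 yields the first assertion. Lemma B.1(i) gives $\|F_{\rm col}(A)\|_{L^q}\le Cn^{2\varepsilon}\sqrt q=o(q)$, which yields the second. ■

## D Proof of Theorem 3.1

### D.1 Paths between Neighboring Spectra

Define the ellipsoids
$$
\mathcal E_t:=\{y:|V_t^{-1/2}(y-\mu_t)|<K\}.
$$
Call two spectra in $\Theta_n$ *linked* if their ellipsoids meet, and let $\mathsf d$ be the resulting graph distance. Linked spectra satisfy
$$
|(\mu_t-\mu_{t'})(B)|\le K(\|B\|_t+\|B\|_{t'}). \tag{D.1}
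$$

Let $t^\sharp$ be obtained by sorting $t$ and adding $jn^{-10}$ to its $j$th entry. Pinsker's inequality, applied to $Y$, gives $\mathrm{TV}(P_t,P_{t^\sharp})=o(1)$.

Paths of spectra with controlled moments also appear in the sketching lower bounds of Yang (2026). Our construction uses the quantile averaging in the QuEST function of Ledoit and Wolf (2013, equation (5.3)).

**Lemma D.1.** *There is $\eta'=\eta'(\eta)>0$ with the following property. If $\mathsf d(s,t)\le K^4$, then there is a Lipschitz path $t(\theta)$, $0\le\theta\le1$, from $s^\sharp$ to $t^\sharp$ that lies in $\Theta_n(\eta')$ and stays close to $s$. For almost every $\theta$, it satisfies the hypotheses of Proposition 3.2 with $\eta'$ in place of $\eta$.*

**Proof.** *Step 1: comparison of the endpoints.* Apply (D.1) to each fixed monomial along a chain from $s$ to $t$. This shows that all members of the chain are close to $s$. Lemma A.3(iii) then gives
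$$
|(\mu_t-\mu_s)(B)|\le n^{o(1)}\|B\|_s. \tag{D.2}
$$

Let $\mathcal J:=\{x\in[\eta/2,2/\eta]:\widehat\psi_s(x)\ge1+\delta_0\}$. By Lemma A.1, this set contains both spectra. It consists of boundedly many intervals, one in each component of $D_0(s)$, and each has length at least $r$.

Use (P1) to approximate the indicator of one component of $D_{-\delta_0}(s)$, together with its derivative, to within $n^{-2}$. The approximating polynomial has norm $O(n^{-2})$. By (D.2), the numbers of entries of $s$ and of $t$ in that interval differ by $o(1)$. They are therefore equal, and they are at least $n/C$.

*Step 2: regularity.* Let $t''$ be close to $s$, with entries within $n^{-8}$ of $\mathcal J$. The sum in (R1) for $t''$, with $\eta'$ in place of $\eta$, is at least
$$
\frac{1+\delta_0-o(1)}{1+\eta'^2/r^2},
$$
which exceeds one for small $\eta'$.

If $|\psi_{t''}(x)-1|\le\delta_0/2$, then $\widehat\psi_s(x)\le1+\delta_0/2+o(1)$, so $x$ is at distance at least $1/C$ from $\mathcal J$. At such points $\psi_{t''}-\psi_s$ and its derivative are $o(1)$. Thus (R2) carries over, and $t''\in\Theta_n(\eta')$.

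*Step 3: the path.* Perform the following three stages simultaneously in every interval $J$ of $\mathcal J$. Identify $J$ affinely with $[-1,1]$, and let $\mathsf C_k$ denote the Chebyshev polynomials. Put $Q:=K^5$ and $\alpha_l:=\pi(l-\frac12)/Q$. Reserve $Q$ entries of $s$ and $Q$ entries of $t$ in $J$.

In the first stage, move the reserved entries of $s$ linearly to the points $\cos\alpha_l$. In the last stage, move them from these points to the reserved entries of $t$. In both stages, Lemma A.3(i) gives
$$
|\dot\mu(B)|\le CQ\sup_{\mathcal J}|B'|\le CQ\|B\|_s .
$$

For the middle stage, let $\nu_0$ and $\nu_1$ be the counting measures of the unreserved entries of $s$ and $t$. Put $\nu_\theta:=(1-\theta)\nu_0+\theta\nu_1$, with distribution function $N_\theta$. Place the $j$th unreserved entry at
$$
\int_{j-1}^jN_\theta^{-1}(w)\,dw=-1+\int_{-1}^1\min\{1,(j-N_\theta(x))_+\}\,dx .
$$
These entries have total speed at most $2p$. Their counting measure $\widetilde\nu_\theta$ can be transported to $\nu_\theta$ at total cost at most $2$. Hence
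$$
e_k(\theta):=\int\mathsf C_k\,d(\widetilde\nu_\theta-\nu_\theta)
$$
satisfies $|e_k|\le2k^2$, $|\dot e_k|\le CpK^2$, and $e_k(0)=e_k(1)=0$.

We cancel these errors with the reserved entries. For $z\in\mathbb R^K$, place them at $\cos\alpha_l(z)$, where
$$
\alpha_l(z):=\alpha_l+\frac1Q\sum_{m=1}^Kz_m\sin(m\alpha_l),
$$
and put $f_k(z):=-\frac2k\sum_l\cos(k\alpha_l(z))$. Discrete trigonometric orthogonality gives $f(0)=0$ and $Df(0)=\mathbb I$. On $\|z\|_\infty\le8K$, the entries of $Df-\mathbb I$ are $O(K^3/Q)$, so its absolute row sums are at most $1/2$.

By the contraction principle, the equations $f_k(z)=2e_k(\theta)/k$ have a unique solution in this cube. The solution is $2$-Lipschitz in the right-hand side and vanishes at $\theta=0,1$. With this choice the first $K$ power sums are affine in $\theta$, and
$$
\dot\mu(B)=\sum_J\int B\,d(\nu_1-\nu_0)=(\mu_t-\mu_s)(B)+O(Q\|B\|_s).
$$

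*Step 4: conclusion.* Concatenate the stages. The total speed is $O(pK^3)\le n^2$, and the path stays close to $s$. Now replace each point with its $\sharp$ version. Sorting does not change the power sums, and the small shifts change $\dot\mu(B)$ by $o(\|B\|_s)$.

Step 2 gives regularity. Finally, (D.2) and Lemma A.3(iii) give $|\dot\mu(B)|\le n^{o(1)}\|B\|_{t(\theta)}$, as required. ■

We take $L_0$ large enough for Proposition 3.2 to hold with $\eta'$.

### D.2 Local Equivalence

For $s\in\Theta_n$, let $\zeta_s:=n^{-1/12}V_s^{1/2}\xi$, where $\xi$ is uniform on $[-1,1]^K$ and independent of the data. Let $\widetilde P_{t,s}$ be the law of $y:=T+\zeta_s$ under $t$. Let $M_s(\cdot\mid y)$ be the conditional law of $\lambda$ given $y$ under the spectrum $s^\sharp$, defined arbitrarily where the density of $y$ vanishes.

**Lemma D.2.** *Uniformly over $\mathsf d(s,t)\le K^4$,*
$$
\mathrm{TV}(\widetilde P_{t,s},G_t)\to0\qquad\text{and}\qquad \mathrm{TV}(M_sG_t,P_t)\to0 .
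$$

**Proof.** By Proposition 3.1 and Lemma A.3(iii), we can couple $T$ with $y^*\sim G_t$ so that $\mathbb E|V_s^{-1/2}(T-y^*)|\le n^{-1/6+o(1)}$. After adding the uniform noise $\zeta_s$, their laws differ by at most $n^{-1/12+o(1)}$ in total variation. Adding $\zeta_s$ also changes $G_t$ by at most $n^{-1/12+o(1)}$. This proves the first claim.

For the second, follow the path of Lemma D.1. Let $\mathbb Q_\theta$ be the joint law of $(\lambda,y)$, and let $\varsigma_\theta$ be its score. The conditional law of $\lambda$ given $y$ has score $\varsigma_\theta-\mathbb E_\theta[\varsigma_\theta\mid y]$. Therefore
$$
\mathrm{TV}\big(\mathbb Q_0(\cdot\mid y),\mathbb Q_1(\cdot\mid y)\big)\le\int_0^1\rho_\theta(y)\,d\theta, \tag{D.3}
$$
where
$$
\rho_\theta(y):=\tfrac12\,\mathbb E_\theta\big[\,|\varsigma_\theta-\mathbb E_\theta[\varsigma_\theta\mid y]|\ \big|\ y\big].
$$

Let $A_\theta$ be the polynomial from Proposition 3.2. Since $|\zeta_s(A_\theta)|\le n^{-1/12+o(1)}$, the score is within $n^{-1/13}$ of a function of $y$ in $L^q(\mathbb Q_\theta)$. Hence $\|\rho_\theta\|_{L^q(\mathbb Q_\theta)}\le n^{-1/13}$, and
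$$
\mathbb Q_\theta(\rho_\theta>2n^{-1/13})\le2^{-q}.
$$

We need a corresponding bound under $\mathbb Q_1$. For any fixed event $E$ of positive probability, Hölder's inequality gives
$$
\Big|\frac{d}{d\theta}\,\mathbb Q_\theta(E)^{1/q}\Big|\le\frac{\|\varsigma_\theta\|_{L^q}}q=o(1).
$$
Consequently, $\mathbb Q_1(\rho_\theta>2n^{-1/13})\le(3/4)^q$.

There is also a crude deterministic bound. By (C.1), $|\varsigma_\theta|\le Cn^2(n+\mathsf{Tr}\,W)$. Moreover, $\mathsf{Tr}\,W=nT_1$ and $|T_1-y_1|\le1$. Thus $\rho_\theta(y)\le n^4(1+|y_1|)$. This bound also justifies the differentiation behind (D.3). By Cauchy–Schwarz,
$$
\mathbb E_1\rho_\theta\le2n^{-1/13}+Cn^5(3/4)^{q/2}\to0 .
$$

Integrating (D.3) under $\mathbb Q_1$ gives $\mathrm{TV}(M_s\widetilde P_{t^\sharp,s},P_{t^\sharp})\to0$. Replace $t^\sharp$ with $t$ and use the first claim. ■

### D.3 From Local to Global Equivalence

It remains to choose the center $s$ from the data without disturbing their law. We use the exponential mechanism of McSherry and Talwar (2007).

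The coordinates of $\mu_t$ are at most $e^{CK}$, and $V_t\succeq e^{-CK}\mathbb I$. Partitioning the range of $\mu_t$ into small cubes produces a set $\mathcal N\subset\Theta_n$, with $\log|\mathcal N|\le CK^2$, such that every spectrum is linked to a member of $\mathcal N$. Define a probability on $\mathcal N$ by
$$
\Pi_t(s)\propto e^{-\mathsf d(t,s)/K}.
$$
Then
$$
\Pi_t\{s:\mathsf d(t,s)>K^4\}\le|\mathcal N|\,e^{1/K-K^3}\to0 .
$$
If $t$ and $t'$ are linked, the likelihood ratio of $\Pi_t$ and $\Pi_{t'}$ lies between $e^{-2/K}$ and $e^{2/K}$.

Enumerate a countable dense subset of $\Theta_n$. Let $\widehat t(y)$ be its first element whose ellipsoid contains $y$, or an arbitrary element if there is none. When $y\in\mathcal E_t$, such an element exists by continuity, and it is linked to $t$. The event $y\in\mathcal E_t$ has probability $1-o(1)$ for $y\sim G_t$. By Proposition 3.1, the same is true for $y=T$.

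The two kernels are as follows.

- Given $\lambda$, draw $s\sim\Pi_{\widehat t(T)}$ and return $T+\zeta_s$.
- Given $y$, draw $s\sim\Pi_{\widehat t(y)}$ and return a draw from $M_s(\cdot\mid y)$.

In both cases, the joint law of the observation and $s$ is within $o(1)$ in total variation of the law under which $s\sim\Pi_t$ is independent of the observation. Under that law, Lemma D.2 applies conditionally on $s$, outside an event of probability $o(1)$. This proves the equivalence of experiments (i) and (iii).

The first kernel uses $\lambda$ only through $\mathsf{Tr}(S),\dots,\mathsf{Tr}(S^K)$. Hence experiment (ii) is equivalent to both. ■

## E Proofs of Results in Section 4

**Proof of Corollary 4.1.** Give the eigenvectors of $\Sigma$ the Haar distribution. The law of $Y$ is then invariant under rotations on both sides, so its conditional law given $\lambda$ does not depend on $t$. Any procedure based on $Y$ thus yields a randomized procedure based on $\lambda$, whose risk is the average risk over the orbit of $\Sigma$. The minimax risks based on $Y$ and on $\lambda$ are therefore equal. Now compose procedures with the kernels of Theorem 3.1. ■

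**Proof of Corollary 4.2.** By Theorem 3.1, we may replace $P_t,P_{t'}$ with $G_t,G_{t'}$. If $t$ and $t'$ are not linked, then $d(t,t')\ge K$, and the two Gaussian laws concentrate on disjoint ellipsoids. Both sides of the assertion tend to one.

For linked spectra, it suffices to show that
$$
\|V_t^{-1/2}V_{t'}V_t^{-1/2}-\mathbb I\|\le n^{-1/C}, \tag{E.1}
$$
since $G_{t'}$ can then be replaced with $N(\mu_{t'},V_t)$.

Let $\mathcal J$ be as in Lemma D.1, with center $t$. For $u,v\notin D_0(t)$, the Bernstein–Walsh theorem approximates $x\mapsto x^2/\{(u-x)(v-x)\}$ on $\mathcal J$ by a polynomial of degree $k$, with error $Ce^{-k/C}$. The real and imaginary parts of this polynomial have norms at most $C^k$. By (D.2),
$$
|\kappa_t(u,v)-\kappa_{t'}(u,v)|\le Ce^{-k/C}+n^{-1+o(1)}C^k .
$$
Taking $k$ to be a small multiple of $\log n$ makes this at most $n^{-\beta}$, for a constant $\beta>0$. Formula (A.2) and Lemma A.3(ii), with $\varepsilon=\beta/4$, then give
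$$
\big|\|B\|_t^2-\|B\|_{t'}^2\big|\le Cn^{-\beta/2}\|B\|_t^2 .
$$
This proves (E.1). ■

**Proof of Corollary 4.3.** The densities of the $\chi_K$ distributions are uniformly bounded, so Proposition 3.1 gives the coverage probability. With probability tending to one, $|V_t^{-1/2}(T-\mu_t)|\le1.1\sqrt K$. On this event every $s\in\mathcal C_n$ is linked to $t$. The triangle inequality and (E.1) give $d(t,s)\le(2.1+o(1))\sqrt K$. ■

**Proof of Proposition 4.1.** Put $k:=2K'+1$, and let $\mathsf C_k$ be the Chebyshev polynomial of $[a,b]$. Form $t$ by repeating each root of $\mathsf C_k=\frac12$ exactly $\lfloor p/k\rfloor$ times and filling the remaining places with $a$. Form $t'$ in the same way from $\mathsf C_k=-\frac12$.

The two equations differ only in their constant terms. By Newton's identities, $t$ and $t'$ have the same power sums up to order $2K'$. Their Gaussian laws in dimension $K'$ are therefore identical.

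However, $(\mu_t-\mu_{t'})(\mathsf C_k)=k\lfloor p/k\rfloor\ge p/2$, whereas $\|\mathsf C_k\|_t\le C^k=n^{o(1)}$. Hence $d(t,t')\to\infty$, and Corollary 4.2 gives $\mathrm{TV}(P_t,P_{t'})\to1$. No kernel can reproduce both laws from identical inputs. ■
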